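\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\dd}{{\mathrm d}}

\title{\LARGE \bf
Finite-Time Stabilization of a Car Model with Off-Hooked Trailers\\ on the Maximal Domain
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the exact kinematic model of a car with any number of trailers, with positive link lengths, nonnegative hook lengths, and heading angles treated as real variables. We prove that the Lie Algebra Rank Condition fails precisely on an explicit family of invariant hypersurfaces. This family is empty unless some hook is as long as a link behind it and every trailer in between has its axle midway between its hitches. On the component of the complement that contains the origin, we construct an oscillating feedback of any prescribed period whose sampled solutions reach the origin in one period. A second continuous periodic feedback gives finite-time convergence of classical solutions on the same domain. No control can attract any other state. The domain is given in closed form, while the feedback laws are not. For two trailers, these results carry a stabilization theorem of Zuyev and Grushkovskaya from the nilpotent approximation to the original system.
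\end{abstract}

\section{INTRODUCTION}

Nonholonomic systems cannot be stabilized by a regular time-invariant feedback~\cite{Brockett}, and time-varying controls are a standard way around this obstruction. Under the Lie Algebra Rank Condition (LARC), their existence follows from the theorems of Coron~\cite{Coron92,Coron95}. Constructions with local exponential convergence can be found in~\cite{MPS,MS}.

A car with trailers is a basic example of such a system. When all hitches lie on the axles, the LARC holds at every configuration~\cite{Laumond,Jean}. Less is known for off-hooked trailers. Their controllability and additional singularities are discussed in~\cite{Altafini}, and selected configurations are locally exponentially stabilized in~\cite{LMS}. For the three-link snake, which has the kinematics of a car with two off-hooked trailers, the LARC is verified at generic points in~\cite{Dolezal}.

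In the paper~\cite{ZG24}, Zuyev and Grushkovskaya computed the nilpotent approximation of the two-trailer model and proposed explicit $\varepsilon$-periodic trigonometric controllers for it. Their main theorem states that the sampled solutions of the approximate system starting in a given ball converge exponentially if $\varepsilon$ is small enough. The original system was left for future work.

This design was extended to any degree of nonholonomy in~\cite{GZ24}. Practical hyperexponential convergence was obtained in~\cite{GHZ26}, with an application to the original two-trailer model, and classical solutions were treated in~\cite{ZG25} for degree two. These results require a fixed matrix of Lie brackets to be invertible throughout the working domain. For the trailer model, this has been verified only near the origin, and it fails globally (see Section~VI). Coron's global theorem~\cite{Coron92} needs no fixed matrix, but it assumes the LARC at all nonzero states. We are not aware of an earlier description of the set where the LARC holds for off-hooked trailers, or of the set of states that can be stabilized.

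This paper makes two contributions. First, Theorem~\ref{thm_rank} determines exactly where the LARC holds, for any number of trailers and any real hook lengths, provided that the links have positive length and the two hitches of each trailer are distinct. This is the main new ingredient. Second, under a sign condition that is automatic for nonnegative hook lengths, Theorem~\ref{thm_main} stabilizes the exact model in finite time on an explicit domain that cannot be enlarged. The period is arbitrary, and both sampled and classical solutions are covered. Unlike those of~\cite{ZG24}, our controllers are not given by closed formulas.

Several ideas are borrowed. The invariant hypersurfaces come from the known fact that the bicycle correspondence conjugates bicycle monodromies (see~\cite[Theorem~7]{BLPT} and the references there). What we prove is that they are the only obstruction. The control design uses nonsingular loops as in~\cite{Coron92,Sontag}, together with a concatenation argument of the kind used to lift homotopies through the end-point map~\cite{BL}.

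\section{KINEMATIC MODEL WITH AN ARBITRARY NUMBER OF TRAILERS}

Let $e(\alpha)=(\cos\alpha,\sin\alpha)^\top$ and $e^\perp(\alpha)=(-\sin\alpha,\cos\alpha)^\top$. The car is body $0$, and the trailers are bodies $1,\dots,N$. Body $k$ has axle midpoint $C_k\in\R^2$ and heading $\theta_k$. For $0\le k<N$, bodies $k$ and $k+1$ are joined at the hitch
$$
H_k=C_k-d_ke(\theta_k)=C_{k+1}+\ell_{k+1}e(\theta_{k+1}).
$$
The hook lengths $d_k$ may be zero or negative. Throughout the paper, we assume that
\begin{equation}\label{lengths}
\ell_k>0\;\;(1\le k\le N),\quad \ell_k+d_k\ne0\;\;(1\le k<N).
\end{equation}
The second condition means that $H_{k-1}\ne H_k$.

The wheels do not slip, so $\dot C_k=v_ke(\theta_k)$ with scalar $v_k$. With $\omega_k=\dot\theta_k$, we have
\begin{equation}\label{hitch}
\begin{aligned}
\dot H_k&=v_ke(\theta_k)-d_k\omega_ke^\perp(\theta_k)\\
&=v_{k+1}e(\theta_{k+1})+\ell_{k+1}\omega_{k+1}e^\perp(\theta_{k+1}).
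\end{aligned}
\end{equation}
In terms of the angles $\varphi_k=\theta_{k-1}-\theta_k$, this reads
\begin{equation}\label{recursion}
\begin{aligned}
v_k&=v_{k-1}\cos\varphi_k+d_{k-1}\omega_{k-1}\sin\varphi_k,\\
\ell_k\omega_k&=v_{k-1}\sin\varphi_k-d_{k-1}\omega_{k-1}\cos\varphi_k.
\end{aligned}
\end{equation}
Taking $u_1=v_0$ and $u_2=\omega_0$ as the controls, we obtain
\begin{equation}\label{sys}
\dot x=u_1f_1(x)+u_2f_2(x),\quad x\in\R^n,\; n=N+3,
\end{equation}
where $x=(C_0,\theta_0,\dots,\theta_N)$. As in~\cite{ZG24}, the angles are real variables, and for $N=2$ system~\eqref{sys} is the original model of that paper. The components of $f_1$ and $f_2$ are trigonometric polynomials, so they are analytic and bounded together with all their derivatives.

Let $\Lambda(x)\subset\R^n$ be the space of values at $x$ of the Lie algebra generated by $f_1,f_2$. The LARC at $x$ means that $\Lambda(x)=\R^n$. We will use the orbit theorem for analytic driftless systems~\cite[Ch.~5]{AS}. It states that the set reachable from a point by piecewise constant controls (an \emph{orbit}) is a connected immersed submanifold whose tangent spaces are the values of the Lie algebra. In particular, the flows of~\eqref{sys} preserve $\Lambda$, and a connected open set on which the LARC holds lies in one orbit.

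System~\eqref{sys} is invariant under rigid motions of the plane and under shifts of each angle by $2\pi$. Hence the \emph{shape} $\varphi=(\varphi_1,\dots,\varphi_N)$ obeys a closed system on the torus $\T^N=(\R/2\pi{\mathbb Z})^N$:
\begin{equation}\label{shape}
\dot\varphi_k=\omega_{k-1}-\omega_k,\quad k=1,\dots,N.
\end{equation}
The reflection of the plane in the first coordinate axis sends $(f_1,f_2)$ to $(f_1,-f_2)$ and $\varphi$ to $-\varphi$. Its fixed points in $\T^N$ are the shapes with all $\varphi_k\in\{0,\pi\}$, which we call \emph{collinear}.

\section{CONSTRUCTION OF INVARIANT HYPERSURFACES}

For $\ell>0$ and $|\lambda|\ne\ell$, let $\chi=h(\psi;\lambda,\ell)$ be the continuous function of $\psi\in\R$ defined by
$$
\exp({\rm i}\chi)=\frac{\lambda \exp({\rm i}\psi)+\ell}{\lambda+\ell \exp({\rm i}\psi)},\quad h(0;\lambda,\ell)=0.
$$
It is odd and analytic, and it induces a diffeomorphism of the circle. Put $W=\lambda^2+\ell^2+2\lambda\ell\cos\psi>0$. Differentiating the definition and taking its real and imaginary parts, we get
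\begin{equation}\label{h_id}
\begin{gathered}
h'=\frac{\lambda^2-\ell^2}{W},\quad
\cos\chi=\frac{(\lambda^2+\ell^2)\cos\psi+2\lambda\ell}{W},\\
\sin\chi=h'\sin\psi,\quad \lambda-\ell\cos\chi=h'\,(\lambda+\ell\cos\psi).
\end{gathered}
\end{equation}

We call a pair $(i,j)$, $0\le i<j\le N$, \emph{transparent} if
$$
d_i\ne0\quad\text{and}\quad d_k=\ell_k\ne|d_i|\;\text{ for all }\;i<k<j,
$$
and \emph{critical} if, in addition, $|d_i|=\ell_j$. For transparent pairs, we define recursively
\begin{equation}\label{psi}
\psi_{i,i+1}=\varphi_{i+1},\quad \psi_{i,k+1}=\varphi_{k+1}+h(\psi_{ik};d_i,\ell_k).
\end{equation}
The next lemma is a form of the conjugacy property of the bicycle correspondence~\cite{BLPT}.

\begin{lemma}\label{lem_psi}
If $(i,k)$ is transparent, then, along the trajectories of~\eqref{sys},
\begin{equation}\label{psi_dot}
d_i\dot\psi_{ik}=v_k\sin\psi_{ik}-\omega_k(d_i+\ell_k\cos\psi_{ik}).
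\end{equation}
\end{lemma}
\begin{proof}
Put $\alpha_k=\theta_k+\psi_{ik}$. By~\eqref{hitch}, equation~\eqref{psi_dot} is equivalent to
$d_i\dot\alpha_k=-\dot H_{k-1}\cdot e^\perp(\alpha_k)$.
This holds for $k=i+1$, because $\alpha_{i+1}=\theta_i$. Suppose that it holds for $k$ and that $(i,k+1)$ is transparent. Let $\chi=h(\psi_{ik};d_i,\ell_k)$, so that $\alpha_{k+1}=\theta_k+\chi$. Multiplying~\eqref{psi_dot} by $h'$ and using~\eqref{h_id}, we obtain
$$
d_i(\dot\chi+\omega_k)=v_k\sin\chi+\ell_k\omega_k\cos\chi.
$$
Since $d_k=\ell_k$, the right-hand side is $-\dot H_k\cdot e^\perp(\alpha_{k+1})$.
\end{proof}

We introduce the closed set
\begin{equation}\label{Sigma}
\Sigma=\bigcup_{(i,j)\ \text{critical}}\{d_i+\ell_j\cos\psi_{ij}=0\},
\end{equation}
regarded as a subset of either $\R^n$ or $\T^N$. Modulo $2\pi$, the equation in~\eqref{Sigma} means $\psi_{ij}=\pi$ if $d_i>0$, and $\psi_{ij}=0$ if $d_i<0$.

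For each $j$, there is at most one critical pair $(i,j)$. Indeed, if $(i,j)$ and $(k,j)$ were critical with $i<k$, then $\ell_k=d_k=\ell_j=|d_i|$, contrary to the transparency of $(i,j)$. Put $\xi_j=\psi_{ij}$ if such a pair exists, and $\xi_j=\varphi_j$ otherwise. The difference $\xi_j-\varphi_j$ is an odd function of $\varphi_1,\dots,\varphi_{j-1}$. Therefore, $\varphi\mapsto\xi$ is an odd diffeomorphism of both $\R^N$ and $\T^N$.

\begin{lemma}\label{lem_Sigma}
The set $\Sigma$ and its complement are invariant under all locally integrable controls, and the LARC fails on $\Sigma$. The set $\T^N\setminus\Sigma$ is connected and contains a collinear shape.
\end{lemma}
\begin{proof}
For a critical pair, $d_i+\ell_j\cos\psi=0$ implies $\sin\psi=0$. Such values of $\psi$ are thus constant solutions of~\eqref{psi_dot} for any $v_j(t)$, $\omega_j(t)$, and invariance follows from uniqueness. Hence $f_1$, $f_2$, and all their brackets are tangent to each hypersurface in~\eqref{Sigma}.

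In the coordinates $\xi$, the set $\T^N\setminus\Sigma$ is a product of circles and once-punctured circles. It is connected and contains a point with all $\xi_j\in\{0,\pi\}$. This point is collinear, because $\varphi\mapsto\xi$ is an odd bijection.
\end{proof}

\section{VERIFICATION OF THE RANK CONDITION}

In this section, we show that the LARC holds everywhere outside $\Sigma$. Rather than computing Lie brackets, we study the covectors that annihilate all of them.

Consider the one-forms
$$
\begin{gathered}
\tau_k=e(\theta_k)\cdot\dd C_k,\quad \nu_k=e^\perp(\theta_k)\cdot\dd C_k\quad(0\le k\le N),\\
\eta_k=d_k\nu_k+\ell_{k+1}\nu_{k+1}\quad(0\le k<N).
\end{gathered}
$$
The forms $\nu_k$ annihilate $f_1$ and $f_2$. They are linearly independent: $\nu_0\ne0$ and, for $k\ge1$, $\dd\theta_k$ enters $\nu_k$ with the coefficient $-\ell_k$ but does not enter $\nu_0,\dots,\nu_{k-1}$. Hence the $\eta_k$ are independent as well.

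Since $\dd\nu_k=\tau_k\wedge\dd\theta_k$, the pullback of the area form of the plane by $x\mapsto C_k+se(\theta_k)$, for a constant $s$, equals $\tau_k\wedge\nu_k+s\,\dd\nu_k$. Applying this to the two expressions for $H_k$, we find
\begin{equation}\label{d_eta}
\dd\eta_k=\tau_k\wedge\nu_k-\tau_{k+1}\wedge\nu_{k+1}.
\end{equation}
In particular, $\eta_k$ also annihilates $[f_1,f_2]$. The fields $f_1,f_2,[f_1,f_2]$ are independent, as their $(C_0,\theta_0)$-components show. Thus $\eta_0,\dots,\eta_{N-1}$ is a basis of their annihilator, and the LARC fails at $x$ if and only if the space
$$
A(\varphi)=\Bigl\{p\in\R^N:\ \sum_{k=0}^{N-1}p_k\eta_k\ \text{annihilates}\ \Lambda(x)\Bigr\}
$$
is nonzero. The forms $\eta_k$ are invariant under rigid motions and $2\pi$-shifts, and they change sign under the reflection. Therefore, $A$ depends only on $\varphi\in\T^N$, and
\begin{equation}\label{even}
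A(-\varphi)=A(\varphi).
\end{equation}

\begin{lemma}\label{lem_adj}
The dimension of $A$ is constant on the orbits of~\eqref{shape}. Along a trajectory with a constant control, each $p(0)\in A(\varphi(0))$ extends to a smooth curve $p(t)\in A(\varphi(t))$ such that
\begin{equation}\label{adjoint}
\ell_k\dot p_{k-1}+d_k\dot p_k=v_k(p_{k-1}-p_k),\quad k=0,\dots,N,
\end{equation}
where the terms containing $p_{-1}$ and $p_N$ are omitted.
\end{lemma}
\begin{proof}
The flow of $f=u_1f_1+u_2f_2$ preserves $\Lambda$, and hence its annihilator. A covector $\sum p_k(t)\eta_k$ transported by this flow satisfies $\sum(\dot p_k\eta_k+p_kL_f\eta_k)=0$. Cartan's formula and~\eqref{d_eta} give $L_f\eta_k=v_k\nu_k-v_{k+1}\nu_{k+1}$. Collecting the coefficients of $\nu_k$, we get~\eqref{adjoint}.
\end{proof}

\begin{lemma}\label{lem_rear}
Suppose that the vehicle formed by bodies $1,\dots,N$, with controls $(v_1,\omega_1)$, satisfies the LARC at the shape $(\varphi_2,\dots,\varphi_N)$. Then $p_0\ne0$ for every nonzero $p\in A(\varphi)$.
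\end{lemma}
\begin{proof}
We use the coordinates $(\theta_0,x')$, where $x'=(C_1,\theta_1,\dots,\theta_N)$, and denote by $g_1(x')$, $g_2(x')$ the vector fields of the shorter vehicle. The combinations of $f_1$, $f_2$, and their brackets with smooth coefficients form a Lie algebra whose space of values at $x$ is $\Lambda(x)$. This algebra contains fields that project to $g_1$ and $g_2$. For $d_0\ne0$, this holds because the map $u\mapsto(v_1,\omega_1)$ in~\eqref{recursion} has determinant $-d_0/\ell_1$. For $d_0=0$, we have $f_2=\partial/\partial\theta_0$, and the $x'$-components of $f_1$ and $[f_2,f_1]$ are
$$
g_1\cos\varphi_1+g_2\frac{\sin\varphi_1}{\ell_1},\qquad -g_1\sin\varphi_1+g_2\frac{\cos\varphi_1}{\ell_1},
$$
which gives the same conclusion. Hence $\Lambda(x)$ projects onto the whole $x'$-space. If $p_0=0$, then $\sum p_k\eta_k$ is the pullback of a covector of the $x'$-space, so it must vanish.
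\end{proof}

\begin{theorem}\label{thm_rank}
Under assumption~\eqref{lengths}, system~\eqref{sys} satisfies the LARC at $x$ if and only if $x\notin\Sigma$. It is controllable on the whole of $\R^n$ if and only if there are no indices $0\le i<j\le N$ such that
\begin{equation}\label{criterion}
|d_i|=\ell_j\quad\text{and}\quad d_k=\ell_k\;\text{ for all }\;i<k<j.
\end{equation}
\end{theorem}
\begin{proof}
Indices with property~\eqref{criterion} exist if and only if a critical pair exists (for a given $i$, take the smallest $j$). By Lemma~\ref{lem_Sigma} and the orbit theorem, it thus suffices to prove that $A=0$ outside $\Sigma$. We use induction on $N$, for all parameters satisfying~\eqref{lengths}. For $N=0$, the system is the unicycle, and the claim is clear. Let $N\ge1$, and suppose that $A\ne0$ at some shape outside $\Sigma$.

In Step~1, we find a \emph{collinear} shape $\varphi^0\notin\Sigma$ with $A(\varphi^0)\ne0$. Let $\Sigma'\subset\T^{N-1}$ be the set~\eqref{Sigma} for bodies $0,\dots,N-1$. By the induction hypothesis and Lemma~\ref{lem_Sigma}, we can steer $(\varphi_1,\dots,\varphi_{N-1})$ to a collinear shape $\varphi^*\notin\Sigma'$. By Lemmas~\ref{lem_Sigma} and~\ref{lem_adj}, the resulting shape $(\varphi^*,\varphi_N)$ lies outside $\Sigma$ and has $A\ne0$. If $\varphi_N\in\{0,\pi\}$, we are done.

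Otherwise, we apply $u=(1,0)$. Then $\varphi^*$ stays fixed and $\ell_N\dot\varphi_N=\pm\sin\varphi_N$, so $\varphi_N$ tends to $0$ in one direction of time and to $\pi$ in the other. The set where the LARC fails is closed, so it contains both $(\varphi^*,0)$ and $(\varphi^*,\pi)$. At most one of these shapes is in $\Sigma$, because at most one critical pair ends at $N$.

In Step~2, we describe $A$ on the orbit $O\subset\T^N\setminus\Sigma$ of $\varphi^0$. The critical pairs for bodies $1,\dots,N$ are among those of the whole vehicle. By the induction hypothesis, Lemma~\ref{lem_rear} therefore applies at each point of $O$. Hence, on $O$, the space $A(\varphi)$ is a line spanned by a unique vector
$$
y(\varphi)=(y_0,\dots,y_{N-1}),\quad y_0=1.
$$
Locally on $O$, this line is defined by $N-1$ independent linear equations with analytic coefficients, so $y$ is smooth on $O$. By~\eqref{even}, $y$ is even. The map $\varphi\mapsto-\varphi$ permutes the orbits and fixes $\varphi^0$. It thus restricts to a diffeomorphism of $O$ whose differential at $\varphi^0$ is $-{\rm id}$. Consequently,
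\begin{equation}\label{crit}
\dd\mu(\varphi^0)=0\quad\text{for every smooth even }\mu:O\to\R.
\end{equation}

In Step~3, we follow the equations~\eqref{adjoint} along the vehicle. Put $\lambda=d_0$. We prove the following statement for $k=1,\dots,N$:
\begin{itemize}
\item[$P_k)$] the pair $(0,k)$ is transparent, $y_{k-1}$ has no zeros on $O$, and the curves of Lemma~\ref{lem_adj} over $O$ satisfy $\lambda\dot p_{k-1}=-q_kp_{k-1}$, where $q_k=\dot H_{k-1}\cdot e(\theta_k+\psi_{0k})$.
\end{itemize}
Equation~\eqref{adjoint} with $k=0$ reads $\lambda\dot p_0=-v_0p_0$. Taking $v_0=1$ and $p_0\ne0$, we see that $\lambda\ne0$. Since $q_1=v_0$, this proves $P_1)$.

Assume $P_k)$ for some $k\le N$. We write $\psi,\ell,v,\omega$ for $\psi_{0k},\ell_k,v_k,\omega_k$ and put $G=\lambda+\ell\cos\psi$. By~\eqref{hitch},
\begin{equation}\label{q}
q_k=v\cos\psi+\ell\omega\sin\psi.
\end{equation}
As $d_0,\dots,d_{k-1}$ are nonzero, the map $u\mapsto(v,\omega)$ is invertible at every shape. Let $X$ and $Y$ be the vector fields of~\eqref{shape} that correspond to $(v,\omega)=(1,0)$ and $(0,1)$. They are tangent to $O$ and satisfy the LARC on $O$. Lemma~\ref{lem_psi} gives
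\begin{equation}\label{XYpsi}
\lambda X\psi=\sin\psi,\qquad\lambda Y\psi=-G.
\end{equation}
The functions $\sin\psi$ and $G$ have no common zero on $O$. Indeed, such a zero would make $(0,k)$ critical and would lie in $\Sigma$. Thus $\psi$ is not constant on $O$, and there is a point $\varphi^1\in O$ at which
\begin{equation}\label{generic}
G\sin\psi\ne0.
\end{equation}

Now let $k<N$ and $d=d_k$. Consider the smooth even functions $\rho=y_k/y_{k-1}$ and $\mu=\ell+d\rho$ on $O$. Equation~\eqref{adjoint} says that the time derivative of $\mu p_{k-1}$ is $v(1-\rho)p_{k-1}$. By $P_k)$, we get $\lambda\dot\mu=q_k\mu+\lambda v(1-\rho)$ at every point of $O$ and for every control value. This means that
\begin{equation}\label{XYmu}
\lambda X\mu=\mu\cos\psi+\lambda(1-\rho),\quad\lambda Y\mu=\ell\mu\sin\psi.
\end{equation}
If $d=0$, then $\mu\equiv\ell$, and the second equation contradicts~\eqref{generic}. Hence $d\ne0$ and $1-\rho=(\ell+d-\mu)/d$.

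The right-hand sides of~\eqref{XYpsi} and~\eqref{XYmu} are therefore functions of $\psi$ and $\mu$ alone. For the two-form $\Omega=\dd\psi\wedge\dd\mu$ on $O$, it follows that $L_X\Omega$ and $L_Y\Omega$ are smooth scalar multiples of $\Omega$. So the zero set of $\Omega$ is invariant under the flows of $X$ and $Y$. It contains $\varphi^0$ by~\eqref{crit}, and thus $\Omega\equiv0$ on $O$. We compute
$$
\lambda^2\Omega(X,Y)=\mu(\ell+\lambda\cos\psi)+\lambda G\,\frac{\ell+d-\mu}{d},
$$
which leads to the identity
\begin{equation}\label{key}
\mu\bigl(\lambda^2-d\ell+\lambda(\ell-d)\cos\psi\bigr)=\lambda(\ell+d)G\quad\text{on }O.
\end{equation}
By~\eqref{XYpsi}, we have $\lambda Y\cos\psi=G\sin\psi$. Together with~\eqref{XYmu}, this shows that the operator $\lambda Y-\ell\sin\psi$ annihilates both $G$ and $\mu$. Applying it to~\eqref{key}, we obtain
$$
\lambda(\ell-d)\,\mu\,G\sin\psi=0.
$$
At $\varphi^1$, the right-hand side of~\eqref{key} is nonzero by~\eqref{lengths} and~\eqref{generic}, so both factors on its left-hand side are nonzero. We conclude that $d=\ell$, and then that $\lambda^2\ne\ell^2$. Thus $(0,k+1)$ is transparent.

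Identity~\eqref{key} now gives $\rho=W/(\lambda^2-\ell^2)$, with $W$ as in~\eqref{h_id}, so $y_k$ has no zeros. Let $\chi=h(\psi;\lambda,\ell)$. From $p_k=\rho p_{k-1}$, \eqref{psi_dot}, \eqref{q}, and~\eqref{h_id}, we find for $p\ne0$ that
$$
\begin{aligned}
-\lambda\frac{\dot p_k}{p_k}&=q_k+\frac{2\lambda\ell\sin\psi}{W}\,(v\sin\psi-\omega G)\\
&=v\cos\chi-\ell\omega\sin\chi\\
&=\dot H_k\cdot e(\theta_k+\chi)=q_{k+1}.
\end{aligned}
$$
This proves $P_{k+1})$.

In Step~4, we use the last equation of~\eqref{adjoint}, namely $\ell_N\dot p_{N-1}=v_Np_{N-1}$. Together with $P_N)$, and in the notation of Step~3 with $k=N$, it yields
$$
0=\lambda v+\ell q_N=vG+\omega\ell^2\sin\psi\quad\text{for all }(v,\omega).
$$
This contradicts~\eqref{generic} and completes the proof.
\end{proof}

\section{DESIGN OF STABILIZING FEEDBACK LAWS}

We will stabilize system~\eqref{sys} on the domain
\begin{equation}\label{D}
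D=\{x\in\R^n:\ |\psi_{ij}|<\pi\ \text{for all critical }(i,j)\},
\end{equation}
which equals $\R^n$ if there are no critical pairs. In the coordinates $(C_0,\theta_0,\xi)$, it is a product of lines and intervals, so it is diffeomorphic to $\R^n$.

As in~\cite{ZG24}, we use trigonometric polynomials with state-dependent coefficients:
\begin{equation}\label{controls}
u^\varepsilon(t,x)=\frac1\varepsilon\sum_{k\ge0}\Bigl(a_k(x)\cos\frac{2\pi kt}{\varepsilon}+b_k(x)\sin\frac{2\pi kt}{\varepsilon}\Bigr).
\end{equation}
Here $a_k,b_k:D\to\R^2$ are continuous, and only finitely many of them are nonzero on any compact subset of $D$. A \emph{$\pi_\varepsilon$-solution} is a trajectory of~\eqref{sys} generated by the control $u^\varepsilon(t,x(j\varepsilon))$ on each interval $[j\varepsilon,(j+1)\varepsilon)$, $j=0,1,\dots$. When $0\notin\Sigma$, we denote by $r$ the degree of nonholonomy of~\eqref{sys} at the origin.

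The coefficients will be obtained from the following form of the implicit function theorem.

\begin{lemma}\label{lem_ift}
Let ${\cal A}$ be a metric space, and let $F:{\cal A}\times\R^n\to\R^n$ and $\partial_cF(a,c)$ be continuous. Suppose that $F(a,0)=0$ and $\partial_cF(a,0)$ is invertible for all $a$ in a set $Z\subset{\cal A}$. Then, on a neighborhood of $Z$, the equation $F(a,c)=0$ has a continuous solution $c(a)$ that vanishes wherever $F(a,0)=0$.
\end{lemma}
\begin{proof}
For $a$ near a given point of $Z$, the map $c\mapsto c-\partial_cF(a,0)^{-1}F(a,c)$ is a contraction of a small closed ball centered at $0$, uniformly in $a$. Define $c(a)$ as the limit of its iterates starting from $0$. This limit is continuous in $a$ and does not depend on the chosen point of $Z$.
\end{proof}

For classical solutions, we use two theorems of Coron (see also~\cite[Ch.~11]{CoronBook}), stated here for driftless systems on $\R^n$.
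\begin{itemize}
\item[$A)$] \cite{Coron92} If the system is smooth and satisfies the LARC everywhere, then a smooth $1$-periodic feedback vanishing at $x=0$ makes the origin globally asymptotically stable.
\item[$B)$] \cite{Coron95} Let $n\ge4$, and let the system be analytic and satisfy the LARC at $0$. Suppose that, for each $T>0$, all $x$ near $0$ are steered to $0$ in time $T$ by controls that depend continuously on $x$ in $L^1$ and tend to $0$ in $L^\infty$ as $x\to0$. Then there is a continuous $1$-periodic feedback vanishing at $x=0$ such that $x(s)=0$ implies $x(t)=0$ for $t\ge s$, and every solution with $x(s)$ in a fixed neighborhood of $0$ vanishes for $t\ge s+1$.
\end{itemize}

\begin{theorem}\label{thm_main}
Let $N\ge1$. Assume~\eqref{lengths} and the following condition, which holds whenever all $d_k\ge0$:
\begin{itemize}
\item[$C1)$] $d_i>0$ for every critical pair $(i,j)$.
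\end{itemize}
Then system~\eqref{sys} has the following properties.

(i) There is a feedback law of the form~\eqref{controls} such that, for every $\varepsilon>0$ and $x^0\in D$, the $\pi_\varepsilon$-solution with $x(0)=x^0$ satisfies
$$
x(t)=0\quad\text{for all }t\ge\varepsilon.
$$
For each compact $K\subset D$, there is a constant $c_K$, independent of $\varepsilon$, such that, for all $x^0\in K$ and $t\ge0$,
\begin{equation}\label{bounds}
\|x(t)\|+\varepsilon\|u^\varepsilon(t,x^0)\|\le c_K\|x^0\|^{1/r}.
\end{equation}

(ii) For every $\varepsilon>0$, there is a continuous $\varepsilon$-periodic feedback $u:\R\times D\to\R^2$ with $u(t,0)=0$ such that the origin is Lyapunov stable and every classical solution starting in $D$ vanishes after a finite time.

(iii) No trajectory starting outside $D$ tends to the origin, for any locally integrable control. The exponent $1/r$ in~(i) cannot be increased.
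\end{theorem}
\begin{proof}
By $C1)$, the set $D$ is the component of $\R^n\setminus\Sigma$ that contains the origin. By Lemma~\ref{lem_Sigma} and Theorem~\ref{thm_rank}, $D$ and its complement are invariant, and the LARC holds on $D$.

Let $U=L^2([0,1];\R^2)$, and let $E(x,u)$ be the state reached from $x$ at time $1$ with the control $u\in U$. The map $E$ is of class $C^1$. We call $u$ \emph{regular at $x$} if $\partial_uE(x,u)$ is onto, which is an open condition on $(x,u)$. A regular control exists wherever the LARC holds, because some composition of $n$ flows of $f_1$ and $f_2$ has rank $n$ with respect to the flow times~\cite{Krener}.

To \emph{play $u$ on $[t_1,t_2]$} means to use the control $(t_2-t_1)^{-1}u\bigl((t-t_1)/(t_2-t_1)\bigr)$ on this interval, extended by zero. This does not change the end point, and the result depends continuously in $U$ on $u$ and on $t_1<t_2$. Controls are concatenated by playing them on consecutive intervals. A concatenation is regular if one of its pieces is regular at the point where that piece starts.

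We call $w\in U$ a \emph{loop} if $E(x,sw)=x$ for all $x$ and all $s\in\R$. Every control with
\begin{equation}\label{odd}
w(1-t)=-w(t)
\end{equation}
is a loop, since its trajectories retrace themselves. Playing a regular control on $[0,1/2]$ and extending it by~\eqref{odd}, we get a loop that is regular near a given point of $D$. Concatenating finitely many of these, we get a loop that is regular on a given compact subset of $D$.

In Step~1, we steer a neighborhood of the origin. Let $z=z(x)$ be privileged coordinates at $0$ with weights $r_1\le\dots\le r_n=r$, and let $\Delta_\delta z=(\delta^{r_1}z_1,\dots,\delta^{r_n}z_n)$. Writing $f_s$ in these coordinates, put
$$
f_s^\delta(\zeta)=\delta\,\Delta_\delta^{-1}f_s(\Delta_\delta\zeta),\quad s=1,2.
$$
These fields extend smoothly to $\delta=0$, where they form the nilpotent approximation. The latter is a triangular polynomial system that satisfies the LARC~\cite{Bellaiche}. Let $E^\delta$ be the end-point map of $f_1^\delta,f_2^\delta$. For $\delta>0$, if $E^\delta(\zeta,u)=0$, then $\delta u$ steers $z=\Delta_\delta\zeta$ to $0$ in~\eqref{sys}.

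Take a control with property~\eqref{odd} that is regular at $0$ for $E^0$. A sufficiently long partial sum $w$ of its Fourier series is still regular and satisfies~\eqref{odd}, so $E^0(0,w)=0$. By density, there is a linear map $S$ from $\R^n$ to the trigonometric polynomials such that $\partial_uE^0(0,w)S$ is invertible. The implicit function theorem gives a bounded continuous function $c(\delta,\zeta)$ near $(0,0)$ such that $w+Sc(\delta,\zeta)$ steers $\zeta$ to $0$ and is regular at $\zeta$ for $E^\delta$.

We now take $\delta=L\|x\|^{1/r}$ and $\zeta=\Delta_\delta^{-1}z(x)$. If $0<\delta\le1$, then $\|\zeta\|\le L^{-r}\|z(x)\|/\|x\|$. Hence, for a fixed large $L$ and all small $x\ne0$, we may define
$$
\sigma_0(x)=\delta\bigl(w+Sc(\delta,\zeta)\bigr),\qquad\sigma_0(0)=0.
$$
The map $\sigma_0$ is continuous, $E(x,\sigma_0(x))=0$, and $\sigma_0(x)$ is regular at $x\ne0$. Its values are trigonometric polynomials of degree at most some $M\ge1$, and
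\begin{equation}\label{local_bound}
\|\sigma_0(x)\|_{L^\infty}=O(\|x\|^{1/r}).
\end{equation}

In Step~2, we extend this family to $D$. For this step, we identify $D$ with $\R^n$ by a diffeomorphism fixing $0$. Let $B_j$ be the closed ball of radius $j$ centered at $0$, and let $R_j$ be the radial retraction onto it. We scale the identification so that $\sigma_0$ is defined on $B_2$. Let $\kappa_j:D\to[0,1]$, $j\ge1$, be continuous functions equal to $0$ on $B_{j-1/2}$ and to $1$ outside $B_j$.

Fix $j\ge2$ and a loop $w$ that is regular on $B_{j+1}$. We apply Lemma~\ref{lem_ift} to
$$
F(x,x',c)=E\bigl(x,w+\partial_uE(x,w)^*c\bigr)-x',
$$
where $*$ denotes the adjoint and $Z$ is the diagonal of $B_{j+1}\times B_{j+1}$. By compactness, there are an integer $m$ and a continuous family of controls that steer $x$ to $x'$ whenever $x,x'\in B_{j+1}$ and $\|x-x'\|\le1/m$. For $x=x'$, the control is $w$.

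Given $x\in B_{j+1}$, divide the segment from $x$ to $R_j(x)$ into $m$ equal parts and concatenate the corresponding controls on $m$ equal intervals. For $x\in B_j$, the result is a loop, so multiplying it by $\kappa_j(x)$ does not change the end point. We obtain a continuous map $\sigma_j:B_{j+1}\to U$ such that
$$
E(x,\sigma_j(x))=R_j(x),\qquad\sigma_j=0\ \text{on}\ B_{j-1}.
$$

For $x\in D$, let $\sigma(x)$ be the sum of the controls $\sigma_j(R_{j+1}(x))$, $j\ge2$, played on $[2^{-j},2^{1-j}]$, and of $\sigma_0(R_2(x))$ played on $[\kappa_1(x)/2,1]$. The sum is locally finite, so $\sigma:D\to U$ is continuous. The intervals overlap only for $x\in B_1$, where all terms with $j\ge2$ vanish. The trajectory from $x$ passes through $\dots,R_3(x),R_2(x)$ and ends at $0$. For $x\ne0$, the control $\sigma(x)$ is regular at $x$ because its last piece is regular. Near the origin, $\sigma=\sigma_0$.

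In Step~3, we replace $\sigma$ by trigonometric polynomials. Fix a continuous $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $T_s:U\to U$ multiply the $k$-th Fourier harmonic by $\beta(sk)$. Then $T_0$ is the identity, and $T_su$ is continuous in $(s,u)$. For $x\in D\setminus\{0\}$ and $s\in[0,1]$, put
$$
\hat u(x,s,c)=T_s\bigl(\sigma(x)+\partial_uE(x,\sigma(x))^*c\bigr).
$$
Lemma~\ref{lem_ift}, applied to $F=E(x,\hat u(x,s,c))$ with $Z=\{s=0\}$, gives a solution $c(x,s)$ on a neighborhood of $Z$. Choose a continuous function $s:D\setminus\{0\}\to(0,1/M]$ whose graph lies in this neighborhood, and set
$$
\tilde\sigma(x)=\hat u\bigl(x,s(x),c(x,s(x))\bigr),\qquad\tilde\sigma(0)=0.
$$
Then $E(x,\tilde\sigma(x))=0$, and $\tilde\sigma(x)$ has degree less than $2/s(x)$ for $x\ne0$. Near the origin, $T_{s(x)}\sigma(x)=\sigma_0(x)$, so that $c(x,s(x))=0$ and $\tilde\sigma=\sigma_0$. Thus $\tilde\sigma$ is continuous on $D$ and has locally bounded degree.

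The feedback $u^\varepsilon(t,x)=\varepsilon^{-1}\tilde\sigma(x)(t/\varepsilon)$ therefore has the form~\eqref{controls}. Its $\pi_\varepsilon$-solutions satisfy $x(\varepsilon)=E(x^0,\tilde\sigma(x^0))=0$ and then stay at the origin. The bound on the control in~\eqref{bounds} follows from~\eqref{local_bound} and the compactness of $K$. The bound on the state follows from it, because $f_1$ and $f_2$ are bounded. This proves~(i).

In Step~4, we prove~(ii). Since $D$ is diffeomorphic to $\R^n$, statement $A)$ gives a feedback $u^A$ on $D$. Let $\Phi$ be its flow map from $t=0$ to $t=1$. Step~1 and time rescaling verify the hypothesis of $B)$, which gives a feedback $u^B$.

Take a closed ball $B\subset D$ centered at $0$, and a smooth function $\kappa$ supported in its interior and equal to $1$ near $0$. The zero solution under $u^B$ is unique in forward time. By the Arzel\`a--Ascoli theorem, solutions with small initial data are therefore uniformly small on $[0,1]$. Hence there is a neighborhood $V$ of $0$ such that every solution under $\kappa u^B$ with $x(0)\in V$ satisfies $x(1)=0$. Attraction under $u^A$ is uniform on compact sets, so $\Phi^m(B)\subset V$ for some integer $m\ge1$.

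Let $\gamma:[0,\varepsilon/2]\to[0,1]$ be a smooth increasing bijection whose derivative vanishes exactly at the end points. We define a continuous $\varepsilon$-periodic feedback by setting, for $t\in[0,\varepsilon/2]$,
$$
\begin{aligned}
u(t,x)&=m\dot\gamma(t)\,u^A(m\gamma(t),x),\\
u(t+\varepsilon/2,x)&=\dot\gamma(t)\,\kappa(x)\,u^B(\gamma(t),x).
\end{aligned}
$$
The first half of each period acts as $\Phi^m$. The second half keeps $B$ invariant, fixes the points outside $B$, and sends $V$ to $0$. In particular, solutions exist for all forward times.

Every solution lies in $B$ at the middle of some period. Otherwise, its values at these times would form an orbit of $\Phi^m$ avoiding $B$, whereas all such orbits tend to $0$. The solution is then in $V$ at the middle of the next period, and it vanishes from the end of that period on. The zero solution is again unique in forward time. Solutions starting near $0$ therefore stay small for two periods, within which they pass through $V$ at a mid-period and vanish. This gives Lyapunov stability.

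It remains to prove~(iii). The complement of $D$ is closed and invariant and does not contain $0$, which gives the first claim. By the ball-box theorem~\cite{Bellaiche}, a control steering a point near the origin to $0$ has $L^1$-norm at least $c|z_n|^{1/r}$, with a fixed $c>0$. On the $z_n$-axis, $|z_n|$ is comparable to $\|x\|$. Hence the bound on the control in~\eqref{bounds} cannot hold with a larger exponent.
\end{proof}

Condition $C1)$ is necessary for both~(i) and~(ii). If it fails, then $0\in\Sigma$, and by Lemma~\ref{lem_Sigma} no point of the dense set $\R^n\setminus\Sigma$ can reach the origin in finite time.

Assertion~(i) implies exponential convergence at every rate $\bar\gamma>0$:
$$
\|x(t)\|\le c_K\|x^0\|^{1/r}e^{-\bar\gamma(t-\varepsilon)},\quad x^0\in K,\ t\ge0.
$$
Steps~1--3 also apply to the nilpotent system of~\cite{ZG24} with $D=\R^5$. That system satisfies the LARC everywhere and is triangular, so bounded sets of initial states and controls produce bounded trajectories on $[0,1]$. With the controls~\eqref{controls}, it therefore needs no restriction on $\varepsilon$ or on the initial state.

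\section{THE CASE OF TWO TRAILERS}

Let $N=2$, and let all four lengths be positive. It is shown in~\cite{ZG24} that $r=4$. The pair $(0,1)$ is critical if and only if $d_0=\ell_1$, and the pair $(1,2)$ if and only if $d_1=\ell_2$. In these cases, $D$ is restricted by $|\varphi_1|<\pi$ and $|\varphi_2|<\pi$, respectively. On the boundary, two adjacent axles coincide.

The pair $(0,2)$ is critical if and only if $d_0=\ell_2\ne\ell_1=d_1$. Then
$$
D=\{x:\ |\varphi_2+h(\varphi_1;d_0,\ell_1)|<\pi\},
$$
and the invariant set $\Sigma$ is the closure of the hypersurface
$$
\tan\frac{\varphi_1}{2}\,\tan\frac{\varphi_2}{2}=\frac{d_0+\ell_1}{d_0-\ell_1}.
$$
For all other positive lengths, $D=\R^5$.

The two parameter sets simulated in~\cite{ZG24} behave differently. For $d_0=d_1=\ell_1=\ell_2=1$, we have $D=\{|\varphi_1|<\pi,\ |\varphi_2|<\pi\}$. Convergence from arbitrarily large balls, which holds for the nilpotent approximation, is thus impossible for the original system with any controller.

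For $d_0=d_1=0.1$ and $\ell_1=\ell_2=1$, Theorem~\ref{thm_main} gives global stabilization on $\R^5$. This domain cannot be covered by inverting the matrix
$$
{\cal F}=(f_1,f_2,{\rm ad}_{f_1}f_2,{\rm ad}^2_{f_1}f_2,{\rm ad}^3_{f_1}f_2)
$$
considered in~\cite{ZG24,GHZ26}. Indeed, by~\cite{ZG24},
$$
\det{\cal F}(0)=-\frac{(d_0+\ell_1)(d_0+\ell_2)(d_1+\ell_2)}{\ell_1^4\ell_2^4}=-1.331.
$$
Shifting $\theta_1$ by $\pi$ amounts to changing the signs of $\ell_1$ and $d_1$ in this rational identity. Hence $\det{\cal F}=0.891$ at $x=(0,0,0,\pi,0)^\top$. The matrix ${\cal F}$ is therefore singular somewhere, although the LARC holds everywhere.

\section{CONCLUSIONS}

For a car with any number of trailers, positive link lengths, and nonnegative hook lengths, the set of states that can be brought to the origin is exactly the domain~\eqref{D}. It is the whole state space unless the lengths satisfy~\eqref{criterion}, and periodic feedback of any period achieves finite-time convergence on all of it. Our controllers are defined through implicit equations and compactness arguments. We do not estimate the number of harmonics or the robustness to errors in the lengths. Finding closed-form controllers with the same domain of attraction remains an open problem.

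\begin{thebibliography}{99}

\bibitem{Brockett} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

\bibitem{Coron92} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol.~5, pp.~295--312, 1992.

\bibitem{Coron95} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~804--833, 1995.

\bibitem{MPS} P.~Morin, J.-B. Pomet, and C.~Samson, ``Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~22--49, 1999.

\bibitem{MS} P.~Morin and C.~Samson, ``Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~1--35, 1999.

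\bibitem{Laumond} J.-P. Laumond, ``Controllability of a multibody mobile robot,'' \emph{IEEE Trans. Robot. Autom.}, vol.~9, pp.~755--763, 1993.

\bibitem{Jean} F.~Jean, ``The car with $N$ trailers: characterisation of the singular configurations,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~1, pp.~241--266, 1996.

\bibitem{Altafini} C.~Altafini, ``Some properties of the general $n$-trailer,'' \emph{Int. J. Control}, vol.~74, pp.~409--424, 2001.

\bibitem{LMS} D.~A. Liz\'arraga, P.~Morin, and C.~Samson, ``Chained form approximation of a driftless system. Application to the exponential stabilization of the general $N$-trailer system,'' \emph{Int. J. Control}, vol.~74, pp.~1612--1629, 2001.

\bibitem{Dolezal} M.~Dole\v{z}al, ``The harmonic curvature of 3-link snake robots,'' arXiv:2609.21491, 2026.

\bibitem{ZG24} A.~Zuyev and V.~Grushkovskaya, ``Stabilization of a nonholonomic car model with off-hooked trailers,'' in \emph{Proc. 32nd Mediterranean Conf. on Control and Automation}, 2024, pp.~364--369; arXiv:2403.03341.

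\bibitem{GZ24} V.~Grushkovskaya and A.~Zuyev, ``Design of stabilizing feedback controllers for high-order nonholonomic systems,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~988--993, 2024.

\bibitem{GHZ26} V.~Grushkovskaya, M.~Hrani\v{c}kov\'a, and A.~Zuyev, ``Hyperexponential stabilization of nonholonomic systems by oscillating controls,'' arXiv:2611.15324, 2026.

\bibitem{ZG25} A.~Zuyev and V.~Grushkovskaya, ``On classical solutions in the stabilization problem for nonholonomic control systems with time-varying feedback laws,'' arXiv:2503.18006, 2025.

\bibitem{BLPT} G.~Bor, M.~Levi, R.~Perline, and S.~Tabachnikov, ``Tire tracks and integrable curve evolution,'' \emph{Int. Math. Res. Not.}, 2020; arXiv:1705.06314.

\bibitem{Sontag} E.~D. Sontag, ``Control of systems without drift via generic loops,'' \emph{IEEE Trans. Autom. Control}, vol.~40, pp.~1210--1219, 1995.

\bibitem{BL} F.~Boarotto and A.~Lerario, ``Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry,'' \emph{Comm. Anal. Geom.}, vol.~25, pp.~269--301, 2017.

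\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{CoronBook} J.-M. Coron, \emph{Control and Nonlinearity}. AMS, 2007.

\bibitem{Krener} A.~J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, pp.~43--52, 1974.

\bibitem{Bellaiche} A.~Bella\"{\i}che, ``The tangent space in sub-Riemannian geometry,'' in \emph{Sub-Riemannian Geometry}. Birkh\"auser, 1996, pp.~1--78.

\end{thebibliography}

\end{document}
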